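\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Meeting Synchronization Deadlines via Pinning: Size-Independent Bicriteria Approximation and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the protective relays of a microgrid, we seek the cheapest pinning set that brings each node within its own tolerance by its own deadline. The network is linear and time invariant, with nonnegative and possibly directed coupling, and with arbitrary pinning gains and costs. We give a randomized polynomial-time algorithm that keeps every deadline, exceeds no normalized tolerance by more than $\eta$, and pays at most $16/\eta$ times the optimum. This factor depends neither on the size of the network nor on the number of requirements. Improving its order in $\eta$ is NP-hard, even for undirected networks. If one fixed tolerance must be met exactly at all nodes by a common deadline, there is a sharp threshold: a constant cost factor is achievable when the deadline may be doubled, and is NP-hard to achieve for every smaller stretch. The results extend to listed failures of pins and links.
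\end{abstract}

\section{Introduction}

When a microgrid loses its connection to the main grid, secondary control must return the voltage of every generator to its nominal value \cite{Bidram}. In pinning control, only some nodes receive the reference and the others follow their neighbors \cite{Chen}. The choice of these nodes is usually judged by the smallest eigenvalue of the pinned or grounded Laplacian \cite{Pirani,Zhou}. Manaffam, Talebi, Jain, and Behal \cite{Manaffam} bound this eigenvalue, ask for the fewest pins that attain a prescribed rate, and propose a greedy rule without an approximation guarantee. Their case study ends with the constraint that an operator actually faces: relays disconnect any generator whose voltage is still outside a given band after 10 to 20 cycles. This is a condition on each node at a finite time. As Section V shows, the eigenvalue can be a poor guide to it.

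The closest earlier work is that of Clark \emph{et al.} \cite{Clark}. They express a bound on the aggregate finite-time error through a random walk, prove that it is supermodular, and meet a prescribed value with $O(\log N)$ times the optimal number of leaders in a network of $N$ nodes. For unit costs, the same greedy covering argument \cite{Wolsey} meets $Q$ separate requirements to within $\eta$ with the factor $O(\log(Q/\eta))$. One requirement per node already gives $Q=N$. Related work treats averaged hitting objectives \cite{Li}, the reduction of hitting times by added edges \cite{Adriaens}, and node-wise thresholds on discounted hitting probabilities \cite{Allagan}. We know of no earlier guarantee for node-wise deadlines in general networks that is independent of $N$.

This paper shows that any fixed slack in the tolerances removes the dependence on $N$ and $Q$, and determines the price of that slack. The networks are linear and time invariant with nonnegative weights, and may be directed. The contributions are the following.

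\textit{(a)} For any feasible list of nodes, deadlines, initial-error bounds, and tolerances, a randomized polynomial-time algorithm meets all requirements to within $\eta$ at no more than $16/\eta$ times the optimal cost. If the list involves $r$ topologies and up to $f$ failed pins at a time, this factor is multiplied by $1+f+\lceil\log_2 r\rceil$.

\textit{(b)} It is NP-hard to improve the order $1/\eta$ for one topology, or the order $\log r$ for a fixed $\eta\le1/2$.

\textit{(c)} For one fixed tolerance that must be met exactly, a constant cost factor is achievable if the settling time may be doubled. For every smaller stretch this is NP-hard.

The main tool is a rounding theorem: one inexpensive pinning set makes every transient response of the network insensitive to a given fractional placement of further pins. It plays the role that $\varepsilon$-nets play in geometric covering. From that field we borrow the reweighting scheme of Br\"onnimann and Goodrich \cite{BG} and Varadarajan's idea of bounding each selection probability \cite{Varadarajan}. The construction of the set itself rests on the Markov property.

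Section II sets up the model and the problem. Section III states the results and proves the rounding theorem and the lower bounds. Section IV gives the algorithm, Section V discusses the microgrid, and Section VI concludes.

\section{Preliminaries, Network Model, and Motivation}

\subsection{Preliminaries}

The node set is $\cN=\{1,\dots,N\}$. We write $y_+=\max\{y,0\}$, $|\bx|=\sum_s x_s$ for a nonnegative vector $\bx$, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. Define
\[
h(y)=y\ln(e/y)\quad(0<y\le1),\qquad h(0)=0,
\]
so that $y\le h(y)\le1$. Inputs to algorithms are rational and written in binary. A \emph{Las Vegas} algorithm uses random choices, but its output always satisfies the stated guarantee. An NP-hard task has no such algorithm with polynomial expected time unless $\mathrm{NP}=\mathrm{ZPP}$.

\begin{lemma}[\cite{DGKR,DS}]\label{lem:hard}
(i) For fixed $d\ge3$ and $1\le\alpha<d-1$, it is NP-hard to approximate the minimum vertex cover of a $d$-uniform hypergraph within the factor $\alpha$. (ii) For fixed $\delta\in(0,1)$, it is NP-hard to approximate the smallest set meeting each of $r$ given sets within the factor $(1-\delta)\ln r$.
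\end{lemma}

The next lemma is a version of a classical argument of Khas'minskii \cite{Khas}.

\begin{lemma}\label{lem:tail}
Let $\gamma>0$, and let $W\ge0$ be a bounded random variable with $\mathbb E(W-w)_+\le\gamma\,\mathbb P(W>w)$ for all $w\ge0$. Then $\mathbb E[WY]\le\gamma h(\mathbb EY)$ for every random variable $Y\in[0,1]$.
\end{lemma}

\begin{proof}
The function $U(w)=\mathbb E(W-w)_+=\int_w^\infty\mathbb P(W>u)\,du$ satisfies $U(0)\le\gamma$ and $U\le-\gamma U'$ almost everywhere. Hence $U(w)\le\gamma e^{-w/\gamma}$ and
\[
\mathbb E[WY]\le w\,\mathbb EY+\gamma e^{-w/\gamma}.
\]
Take $w=\gamma\ln(1/\mathbb EY)$. The case $\mathbb EY=0$ is trivial.
\end{proof}

\subsection{Network Model}

Node $i$ listens to node $j$ with weight $a_{ij}$. Pinning it costs $c_i$ and applies the gain $g_i$. Let $\cP\subseteq\cN$ be the pinning set, $\zeta_i$ its indicator, and $c(\cP)=\sum_{i\in\cP}c_i$. The tracking errors obey
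\begin{equation}\label{eq:model}
\dot e_i=\sum_j a_{ij}(e_j-e_i)-\zeta_i g_i e_i .
\end{equation}
Equivalently, $\dot{\mathbf e}=-\bM(\cP)\mathbf e$ with $\bM(\cP)=\mathbf L+\mathbf Z(\cP)\mathbf G$, where $\mathbf L$ is the Laplacian, $\mathbf Z(\cP)=\mathrm{diag}(\zeta_i)$, and $\mathbf G=\mathrm{diag}(g_i)$.

\begin{assumption}\label{as:1}
The weights $a_{ij}\ge0$ and gains $g_i\ge0$ are constant in time, and $c_i>0$.
\end{assumption}

This assumption is in force throughout. Neither symmetry nor connectivity is required.

To describe failures, let $\mathbf L_1,\dots,\mathbf L_r$ be Laplacians on $\cN$. A \emph{contingency} $\omega=(\sigma,\cF)$ consists of a topology $\sigma\in\{1,\dots,r\}$ and a set $\cF$ of at most $f$ nodes whose pins, if installed, do not work. It holds from time zero and gives the matrix
\[
\bM_\omega(\cP)=\mathbf L_\sigma+\mathbf Z(\cP\setminus\cF)\mathbf G .
\]
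The contingencies of interest form an explicit list $\Omega$. We put
\[
\kappa=1+f+\lceil\log_2r\rceil ,
\]
so $\kappa=1$ for a single network without failures.

\subsection{Network Transients}

A \emph{response} is a tuple $q=(\omega,i,t,\mathbf b)$ with $\omega\in\Omega$, $i\in\cN$, $t\ge0$, and $\mathbf b\in[0,1]^N$. Its value is
\[
\varphi_q(\cP)=\big[e^{-t\bM_\omega(\cP)}\mathbf b\big]_i\in[0,1].
\]
The matrix exponential is entrywise nonnegative. Thus $\varphi_q(\cP)$ is the largest possible $|e_i(t)|$ when $|e_j(0)|\le b_j$ for all $j$. The improvement due to one more pin is
\[
\Delta_{q,s}(\cP)=\varphi_q(\cP)-\varphi_q(\cP\cup\{s\}).
\]

Let $X_t$ be the random walk that jumps from $j$ to $j'$ at the rate $a_{jj'}$ of topology $\sigma$. While the walk is at $s$, node $s$ \emph{rings} at rate $g_s$, whether or not it is pinned. Let $\tau_s\le\infty$ be the time of the first ring of $s$, and put $\tau_{\mathcal A}=\min_{s\in\mathcal A}\tau_s$ and $\tau_\emptyset=\infty$. We write $\mathbb P_i^\sigma$ and $\mathbb E_i^\sigma$ when $X_0=i$. This process does not depend on $\cP$. The following is the finite-gain form of the representation used in \cite{Clark}.

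\begin{lemma}\label{lem:walk}
Let $Y=b_{X_t}1\{\tau_{\cP\setminus\cF}>t\}$. Then $\varphi_q(\cP)=\mathbb E_i^\sigma Y$. Moreover, $\Delta_{q,s}(\cP)=\mathbb E_i^\sigma[Y1\{\tau_s\le t\}]$ for $s\notin\cP\cup\cF$, and $\Delta_{q,s}(\cP)=0$ otherwise. For every $\cT\subseteq\cN$,
\begin{equation}\label{eq:sub}
\sum_{s\in\cT}\Delta_{q,s}(\cP)\ge\varphi_q(\cP)-\varphi_q(\cT).
\end{equation}
\end{lemma}

\begin{proof}
The walk killed at time $\tau_{\cP\setminus\cF}$ has generator $-\bM_\omega(\cP)$, which gives the formulas. By the union bound, the left side of \eqref{eq:sub} is at least $\varphi_q(\cP)-\varphi_q(\cP\cup\cT)$. Finally, $\varphi_q(\cP\cup\cT)\le\varphi_q(\cT)$.
\end{proof}

\subsection{Problem Formulation}

A \emph{specification} is an explicit list $\mathcal Q$ of responses with tolerances $\epsilon_q\in(0,1]$. The design problem is
\begin{equation}\label{eq:problem}
C^\star=\min\{c(\cP):\ \varphi_q(\cP)\le\epsilon_q\ \text{ for all }q\in\mathcal Q\}.
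\end{equation}
A node may appear with several deadlines, disturbances, and contingencies, or not at all.

An important special case concerns the \emph{settling time}
\[
t_\epsilon(\cP)=\inf\{t:\ \|e^{-t\bM(\cP)}\|_\infty\le\epsilon\}.
\]
The norm is continuous and nonincreasing in $t$. Hence $t_\epsilon(\cP)\le t$ is a specification with $N$ responses, $\mathbf b=\mathbf 1$, and $\kappa=1$.

\section{Main Results}

\subsection{Approximation Guarantees}

\begin{theorem}\label{th:main}
Let Assumption \ref{as:1} hold, let \eqref{eq:problem} be feasible, and let $0<\eta\le1$. A Las Vegas algorithm, with expected time polynomial in the input length and $1/\eta$, returns a set $\cP$ with $c(\cP)\le16\kappa C^\star/\eta$ and
\begin{equation}\label{eq:goal}
\varphi_q(\cP)\le\epsilon_q+\eta\,h(\varphi_q(\cP))\qquad\text{for all }q\in\mathcal Q .
\end{equation}
In particular, $\varphi_q(\cP)\le\epsilon_q+\eta$ for all $q\in\mathcal Q$.
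\end{theorem}

The proof is completed in Section IV. Because of the function $h$, small tolerances cost only a logarithm.

\begin{corollary}\label{cor:rel}
Let \eqref{eq:problem} be feasible, $\epsilon_0=\min_q\epsilon_q$, and $0<\delta\le1$. The algorithm finds a set with $\varphi_q(\cP)\le(1+\delta)\epsilon_q$ for all $q\in\mathcal Q$ and
\[
c(\cP)\le33\,\kappa\,\delta^{-1}\ln(e/\epsilon_0)\,C^\star .
\]
\end{corollary}

\begin{proof}
Choose a rational $\eta$ with $16\delta/33\le\eta\ln(e/\epsilon_0)\le\delta/2$. If $\varphi_q>\epsilon_q$, then \eqref{eq:goal} gives $\varphi_q\le\epsilon_q+\delta\varphi_q/2$, and so $\varphi_q\le(1+\delta)\epsilon_q$.
\end{proof}

\begin{corollary}[Threshold at twice the deadline]\label{cor:two}
Fix a rational $\epsilon\in(0,1)$. For a network and an attainable deadline $t$, let $C^\star$ be the least cost of a set with $t_\epsilon\le t$.
\begin{enumerate}
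\item A polynomial-time Las Vegas algorithm finds $\cP$ with $t_\epsilon(\cP)\le2t$ and $c(\cP)\le66(1-\epsilon)^{-1}\ln(e/\epsilon)\,C^\star$.
\item For all constants $1\le\vartheta<2$ and $\alpha\ge1$, it is NP-hard to find $\cP$ with $t_\epsilon(\cP)\le\vartheta t$ and $c(\cP)\le\alpha C^\star$. This holds even for connected undirected weighted networks with unit costs and a common gain.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Corollary \ref{cor:rel} with $\delta=(1-\epsilon)/2$. Then
\[
\|e^{-2t\bM(\cP)}\|_\infty\le(1+\delta)^2\epsilon^2\le e^{1-\epsilon}\epsilon^2\le\epsilon .
\]
The second part is Theorem \ref{th:hard} below with $\eta$ sufficiently small.
\end{proof}

The minimum-pin problem of \cite{Manaffam} is also covered, with a small loss of rate.

\begin{corollary}\label{cor:rate}
Let $K\ge1$, $\lambda>0$, and $0<\delta<1$ be given. Suppose that a set $\cT$ satisfies $\|e^{-t\bM(\cT)}\|_\infty\le Ke^{-\lambda t}$ for all $t\ge0$. The algorithm finds a set $\cP$ of cost $O(\delta^{-1}\ln(2K))\,c(\cT)$ such that all eigenvalues of $\bM(\cP)$ have real part at least $(1-\delta)\lambda$. In an undirected network, the hypothesis holds for $K\ge\sqrt N$ whenever $\lambda_{\min}(\bM(\cT))\ge\lambda$.
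\end{corollary}

\begin{proof}
Choose rationals $t$ and $\epsilon$ with $\ln(4K)\le\delta\lambda t\le2\ln(4K)$ and $Ke^{-\lambda t}\le\epsilon\le2Ke^{-\lambda t}$. Then $t_\epsilon(\cT)\le t$ and $\ln(e/\epsilon)\le1+\lambda t$. Corollary \ref{cor:rel}, with relative slack $1$, gives the stated cost and $\|e^{-t\bM(\cP)}\|_\infty\le2\epsilon\le e^{-(1-\delta)\lambda t}$. This norm bounds the spectral radius. The last claim follows from $\|\cdot\|_\infty\le\sqrt N\|\cdot\|_2$.
\end{proof}

\subsection{Rounding a Fractional Placement}

We use $\Pr$ and $\mathrm E$ for the random choices of an algorithm, to distinguish them from those of the walk.

\begin{theorem}\label{th:round}
Let $\bx\in\mathbb R_+^N$ and $\gamma>0$. In expected polynomial time one can draw a random set $\cP$ such that
\begin{equation}\label{eq:marg}
\Pr(s\in\cP)\le12\kappa x_s/\gamma\qquad\text{for all }s\in\cN,
\end{equation}
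and such that every outcome $\cP$ satisfies
\begin{equation}\label{eq:sens}
\sum_s x_s\Delta_{q,s}(\cP)\le\gamma\,h(\varphi_q(\cP))\qquad\text{for every response }q .
\end{equation}
\end{theorem}

Independent sampling alone leaves some starting nodes badly served, and a union bound over them would cost $\log N$. We instead sample in rounds, and after each round discard weight from the nodes that are well served. The Markov property shows that the discarded weight is harmless from \emph{every} starting node.

For $s\notin\cP$ and $\omega=(\sigma,\cF)$, define the \emph{exposure}
\[
\rho_\omega(s;\bx,\cP)=x_s+\sum_{j\notin\cP\cup\{s\}}x_j\,\mathbb P_s^\sigma(\tau_j<\tau_{\cP\setminus\cF}).
\]
Set $\rho_\omega(s;\bx,\cP)=0$ for $s\in\cP$, and let $\rho=\max_{\omega\in\Omega}\rho_\omega$. The exposure $\rho_\omega$ is linear and nondecreasing in $\bx$, ignores the weights on $\cP$, is at most $|\bx|$, and does not increase when $\cP$ grows.

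We will use the following \emph{restart property}. Let $\theta$ be a stopping time which, on the event $\{\theta<\tau_{\cP\setminus\cF}\}$, is the first ring of some node outside $\cP$. That node is $X_\theta$. On this event, the strong Markov property gives
\begin{equation}\label{eq:restart}
\mathbb E_i^\sigma\Big[\sum_{j\notin\cP}x_j1\{\theta\le\tau_j<\tau_{\cP\setminus\cF}\}\,\Big|\,\mathcal H_\theta\Big]\le\rho_\omega(X_\theta;\bx,\cP),
\end{equation}
where $\mathcal H_\theta$ is the history up to $\theta$. Indeed, each counted node other than $X_\theta$ rings before $\cP\setminus\cF$ in the process restarted at $\theta$.

\begin{lemma}[Discarding weight]\label{lem:discard}
Let $a>0$ and $y_j=x_j\,(1-\rho(j;\bx,\cP)/a)_+$. Then $\rho(s;\mathbf y,\cP)\le a/2$ for every $s$.
\end{lemma}

\begin{proof}
For $u\ge0$, let $\mathcal D_u=\{j\notin\cP:\rho(j;\bx,\cP)\le u\}$. Let $\bx^{(u)}$ equal $\bx$ on $\mathcal D_u$ and zero elsewhere. We claim that $\rho_\omega(s;\bx^{(u)},\cP)\le u$ for all $\omega$ and all $s\notin\cP$.

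If $s\in\mathcal D_u$, this follows from $\bx^{(u)}\le\bx$. If $s\notin\mathcal D_u$, the exposure is the expected weight of the nodes of $\mathcal D_u$ that ring before $\tau_{\cP\setminus\cF}$. None of them rings before $\theta=\tau_{\mathcal D_u}$, and $X_\theta\in\mathcal D_u$ when $\theta$ is finite. So \eqref{eq:restart} proves the claim.

Outside $\cP$ we have $\mathbf y=a^{-1}\int_0^a\bx^{(u)}du$. By linearity, $\rho_\omega(s;\mathbf y,\cP)\le a^{-1}\int_0^au\,du=a/2$.
\end{proof}

\begin{lemma}[One sample]\label{lem:sample}
Let $\beta>0$, and let $\mathcal S$ contain each node $j$ independently with probability $\min\{1,\beta x_j\}$. For every fixed $\cP$ and $s$,
\[
\mathrm E\,\rho(s;\bx,\cP\cup\mathcal S)\le1.4\,\kappa/\beta .
\]
\end{lemma}

\begin{proof}
Fix a trajectory of the walk from $s$, together with its rings. List $s$ first, followed by the other nodes that ring, in the order of their first rings. Let $V$ be the total weight of the unsampled nodes that precede the $(f+1)$st sampled node of the list. If there is no such node, count all unsampled nodes of the list. Since $\cF$ cannot contain $f+1$ nodes,
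\[
\rho(s;\bx,\cP\cup\mathcal S)\le\max_\sigma\mathbb E_s^\sigma V .
\]

Reveal the sample along the list. The sampled nodes divide $V$ into $f+1$ gaps, some possibly empty. A gap exceeds $w$ only if the shortest initial segment of the remaining list with weight above $w$ exists and is entirely unsampled. Given the past, this has probability at most $e^{-\beta w}$. Each gap therefore contributes a factor of at most $2$ to $\mathrm Ee^{\beta V/2}$, and $\mathrm Ee^{\beta V/2}\le2^{f+1}$. By Jensen's inequality and Fubini's theorem,
\[
\exp\Big(\frac\beta2\,\mathrm E\max_\sigma\mathbb E_s^\sigma V\Big)
\le\sum_{\sigma=1}^r\mathbb E_s^\sigma\,\mathrm Ee^{\beta V/2}\le r2^{f+1}\le2^\kappa .
\]
The lemma follows because $2\ln2<1.4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:round}]
Start with $\bx^0=\bx$ and $\cP_0=\emptyset$, and put $a_k=2^{-k}\gamma$. For $k=0,1,\dots$, do the following.
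\begin{enumerate}
\item If $|\bx^k|\le a_k$, set $K=k$ and return $\cP=\cP_k$.
\item Form $\cP_{k+1}$ from $\cP_k$ by adding each node $s$ independently with probability $\min\{1,6\kappa x^k_s/a_k\}$.
\item Let $\psi_s$ be $\min\{1,\rho(s;\bx^k,\cP_{k+1})/a_k\}$, rounded up to a multiple of $1/100$. Set $x_s^{k+1}=\psi_sx^k_s$.
\end{enumerate}

\textbf{Part A (selection probabilities):} By Lemma \ref{lem:sample}, the conditional mean of $\psi_s$ given the earlier rounds is at most $1.4/6+0.01<1/4$. Hence $\mathrm E[x_s^k1\{K\ge k\}]\le4^{-k}x_s$, and
\[
\Pr(s\in\cP)\le\sum_{k\ge0}\frac{6\kappa}{a_k}\,4^{-k}x_s=\frac{12\kappa x_s}{\gamma}.
\]
Markov's inequality gives $\Pr(K>k)\le2^{-k}|\bx|/\gamma$. The probabilities in the exposure are absorption probabilities of finite Markov chains, so they can be computed exactly by Gaussian elimination. The bit length of $\bx^k$ grows linearly in $k$. The expected time is therefore polynomial.

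\textbf{Part B (exposure):} Write
\[
\bx=\bx^K+\sum_{k<K}(\bx^k-\bx^{k+1}).
\]
By construction,
\[
0\le x_j^k-x_j^{k+1}\le x^k_j\big(1-\rho(j;\bx^k,\cP_{k+1})/a_k\big)_+ .
\]
By Lemma \ref{lem:discard}, the $k$th difference has exposure at most $a_k/2$ with respect to $\cP_{k+1}$, and hence with respect to $\cP$. The vector $\bx^K$ has exposure at most $|\bx^K|\le a_K$. Thus, for every $s$,
\begin{equation}\label{eq:expo}
\rho(s;\bx,\cP)\le a_K+\sum_{k<K}a_k/2=\gamma .
\end{equation}

\textbf{Part C (responses):} Fix the outcome $\cP$ and a response $q$, and put
\[
W=\sum_{j\notin\cP}x_j1\{\tau_j<\tau_{\cP\setminus\cF}\}.
\]
Accumulate this sum in the order of the times $\tau_j$. For $w\ge0$, let $\theta$ be the first time at which the running sum exceeds $w$. It is finite exactly when $W>w$, and the weight collected strictly before it is at most $w$. So \eqref{eq:restart} and \eqref{eq:expo} give
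\[
\mathbb E_i^\sigma(W-w)_+\le\gamma\,\mathbb P_i^\sigma(W>w).
\]
Let $Y$ be as in Lemma \ref{lem:walk}. If $Y>0$ and $\tau_s\le t$, then $\tau_s<\tau_{\cP\setminus\cF}$. Hence $\sum_sx_s\Delta_{q,s}(\cP)\le\mathbb E_i^\sigma[WY]$, and Lemma \ref{lem:tail} yields \eqref{eq:sens}.
\end{proof}

\begin{remark}
Let $\cT$ be any random pinning set, and take $x_s=\Pr(s\in\cT)$. By \eqref{eq:sub} and Theorem \ref{th:round}, some fixed set $\cP$ of cost at most $12\kappa\,\mathrm Ec(\cT)/\gamma$ satisfies $\varphi_q(\cP)\le\mathrm E\varphi_q(\cT)+\gamma$ for all responses at once. A single placement thus matches any mixture of placements to within $\gamma$, at all nodes and all times.
\end{remark}

\subsection{Limits of Approximation}

\begin{theorem}\label{th:hard}
Fix rationals $\epsilon,\eta$ with $0<2\eta<\epsilon<1-\eta$, and constants $1\le\vartheta<2$ and $1\le\alpha<\epsilon/\eta-1$. Given a connected undirected weighted network with a common gain and an attainable deadline $t$, let $m^\star$ be the least size of a set with $t_\epsilon\le t$. It is NP-hard to find $\cP$ with
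\[
|\cP|\le\alpha m^\star\qquad\text{and}\qquad t_{\epsilon+\eta}(\cP)\le\vartheta t .
\]
\end{theorem}

\begin{proof}
Let $d=\lceil\epsilon/\eta\rceil\ge3$, so that $\alpha<d-1<\epsilon/\eta$. The second inequality says that $(\epsilon+\eta)(1-1/d)<\epsilon$. We can therefore fix rationals $p$ and $\xi>0$ with
\[
\epsilon+\eta<p<1,\quad p(1-1/d)<\epsilon,\quad\vartheta(1+2\xi)\le2-2\xi .
\]
Put $t=1+2\xi$. We reduce from vertex cover in a $d$-uniform hypergraph, whose optimum we denote by $\nu$. The integer $\ell$ below is a large constant, and $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly in the hypergraph.

\textbf{Part A (an acyclic chain):} Create a sink $z$, and a directed path of $\ell$ states for every vertex and every hyperedge. Each state other than $z$ is left at rate $\ell$. The end of a vertex path leads to $z$. The end of the path of a hyperedge $E$ leads to the start of the path of each $v\in E$ with probability $p/d$, and to $z$ with probability $1-p$.

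The time to traverse a path has mean $1$ and variance $1/\ell$. It therefore lies in $(1-\xi,1+\xi)$ with probability $1-o(1)$. This has two consequences.

(A1) Mark $z$ and the first state of the path of every vertex in a given cover. From any state, the chain reaches a marked state by time $1+\xi$, except with probability at most $p(1-1/d)+o(1)$.

(A2) From the first state of the path of $E$, the chain stays in the paths of $E$ and of its vertices beyond time $2-2\xi$ with probability at least $p-o(1)$.

\textbf{Part B (an undirected network):} Give the states of the hyperedge paths the levels $1,\dots,\ell$, those of the vertex paths the levels $\ell+1,\dots,2\ell$, and $z$ the level $2\ell+1$. Let $n$ be the number of states and $B=n\ell^2$. Replace each state $u$ of level $k$ by a clique $\mathcal K_u$ of $B^k$ nodes. The total number $N$ of nodes is polynomial in $n$. Edges inside cliques have weight $\Gamma=N\ell^2$, and the gain is $g=\Gamma^2$. For each transition $u\to u'$ of rate $a$, join every node of $\mathcal K_u$ to every node of $\mathcal K_{u'}$ by an edge of weight $a/|\mathcal K_{u'}|$. The network is connected.

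The clique occupied by the walk is itself a Markov chain. It moves from $u$ to $u'$ at rate $a$, and back at rate $a|\mathcal K_u|/|\mathcal K_{u'}|\le a/B$. The total backward rate from any clique is at most $n\ell/B=1/\ell$. So it can be coupled to agree with the chain of Part A up to time $2$ with probability $1-o(1)$.

Suppose the walk is in a clique containing a pinned node $s$. From any other node of the clique, it jumps to $s$ at rate $\Gamma$ and leaves the clique at rate at most $\ell+1$. At $s$, a ring occurs at rate $\Gamma^2$ and a jump at rate at most $N\Gamma+\ell+1$. Hence $s$ rings within time $\xi$, except with probability at most
\[
\frac{\ell+1}{\Gamma}+\frac{N\Gamma+\ell+1}{\Gamma^2}+\frac{2}{\xi\Gamma}=o(1).
\]

\textbf{Part C (the reduction):} Take a minimum cover and pin one node in the clique of each marked state. By (A1), Part B, and Lemma \ref{lem:walk}, we get $\|e^{-t\bM}\|_\infty\le p(1-1/d)+o(1)\le\epsilon$ for large $\ell$. Thus $m^\star\le\nu+1$.

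Conversely, suppose that $\cP$ has no node in the cliques on the paths of some hyperedge $E$ and of its vertices. By (A2) and Part B, $\|e^{-\vartheta t\bM(\cP)}\|_\infty\ge p-o(1)>\epsilon+\eta$. So any $\cP$ with $t_{\epsilon+\eta}(\cP)\le\vartheta t$ gives a cover of size at most $|\cP|$: map a pin on a vertex path to that vertex, and a pin on a hyperedge path to any vertex of the hyperedge.

A set as in the theorem therefore gives a cover of size at most $\alpha(\nu+1)$. Fix $\alpha'\in(\alpha,d-1)$. Then $\alpha(\nu+1)\le\alpha'\nu$ unless $\nu$ is bounded by a constant, in which case exhaustive search finds an optimal cover. Lemma \ref{lem:hard}(i) completes the proof.
\end{proof}

For $\eta<1/3$, taking $\epsilon$ close to $1-\eta$ excludes every factor below $1/\eta-2$. Unless $\mathrm{NP}=\mathrm{ZPP}$, the best size-independent factor for one network with additive slack $\eta$ therefore lies between $1/\eta-2$ and $16/\eta$.

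Protecting against the loss of any one pin only doubles the factor in Theorem \ref{th:main}. Protecting against the loss of one link is harder.

\begin{theorem}\label{th:link}
Fix $\delta\in(0,1)$. It is NP-hard to find a set of cost at most $(1-\delta)\ln r\cdot C^\star$ with $\varphi_q\le\epsilon_q+1/2$ for all $q\in\mathcal Q$. This holds even if $f=0$, the costs are one, the gains lie in $\{0,1\}$, and each topology arises from one directed network by deleting a single link.
\end{theorem}

\begin{proof}
Let $\mathcal A_1,\dots,\mathcal A_r$ be nonempty subsets of a set $\mathcal U$ of size $n$. The nodes are the elements of $\mathcal U$, with gain one, and $y_1,\dots,y_{r+1}$, with gain zero. Put $t=48n$ and $\Gamma=8tr$. The walk jumps from each $s\in\mathcal U$ to $y_1$ at rate $1$. For $j\le r$, it jumps from $y_j$ to $y_{j+1}$ at rate $\Gamma$, and to each $s\in\mathcal A_j$ at rate $1/|\mathcal A_j|$. Topology $j$ lacks the link from $y_j$ to $y_{j+1}$. Response $j$ uses this topology, the node $y_j$, the time $t$, and $\mathbf b=\mathbf 1$. Its tolerance is $1/4$.

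First suppress all jumps from $y_1,\dots,y_{j-1}$ into $\mathcal U$. The walk then makes independent laps from $y_j$ through a uniform element of $\mathcal A_j$ and back along $y_1,\dots,y_j$. A lap has mean duration at most $3$. Up to time $t$, the expected number of departures from $y_j$ is at most $t$, so the expected time spent in $y_1,\dots,y_{j-1}$ is at most $tr/\Gamma=1/8$. The suppressed jumps have total rate one at each of these nodes. Restoring them changes the trajectory before time $t$ with probability at most $1/8$.

If $\cP$ misses $\mathcal A_j$, it follows that $\varphi_j(\cP)\ge7/8$. If $\cP$ meets $\mathcal A_j$, each lap contains a ring of $\cP$ with probability at least $1/(2n)$. By Wald's identity, the mean time to such a ring is at most $6n$ in the modified walk. Hence $\varphi_j(\cP)\le6n/t+1/8=1/4$. Both the exact and the relaxed specification are thus met precisely by the sets that meet every $\mathcal A_j$. Now apply Lemma \ref{lem:hard}(ii).
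\end{proof}

\section{Approximation Algorithm for Pinning}

\subsection{Testing a pinning set}

Given $\cP$, the algorithm must either certify \eqref{eq:goal} or exhibit a response $q\in\mathcal Q$ with
\begin{equation}\label{eq:viol}
\varphi_q(\cP)-\epsilon_q\ge0.98\,\eta\,h(\varphi_q(\cP)).
\end{equation}
In the second case it also computes rationals $\pi_s\ge0$ with
\begin{equation}\label{eq:pi}
0\le\frac{\Delta_{q,s}(\cP)}{h(\varphi_q(\cP))}-\pi_s\le\frac{\eta}{100N}.
\end{equation}
Note that $\pi_s\le1$, since $\Delta_{q,s}\le\varphi_q\le h(\varphi_q)$.

This test takes polynomial time. A coarse evaluation certifies either $\varphi_q\le\epsilon_q$ or $\varphi_q\ge\epsilon_q/2$. In the latter case, the thresholds in \eqref{eq:goal} and \eqref{eq:viol} differ by at least $0.01\eta\epsilon_q$, so polynomially many bits suffice. To obtain them, square the matrix $\mathbf I-2^{-k}t\bM$ a total of $k$ times, rounding entries down. For $2^k\ge\|t\bM\|_\infty$, all matrices involved are substochastic. The exact power is within $2^{-k}\|t\bM\|_\infty^2$ of $e^{-t\bM}$, and each squaring at most doubles the rounding error already present.

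\subsection{Algorithm to meet a specification}

If the empty set passes the test, return it. Otherwise, try the values $C=1.01^j\min_sc_s$ for $j=0,1,\dots$ in turn, as follows.
\begin{enumerate}
\item Set $\tilde c_s=c_s+C/(100N)$ and $w_s=1$ for all $s$. Set $\mu=1/(1000N)$.
\item Repeat at most $\lceil10^4N^2/\eta\rceil$ times:
\begin{enumerate}
\item Set $x_s=Cw_s/(\tilde c_s|\mathbf w|)$.
\item Draw $\cP$ by Theorem \ref{th:round} with $\gamma=0.8\eta$. Redraw until $c(\cP)\le15.5\,\kappa C/\eta$.
\item If $\cP$ passes the test, return it.
\item Otherwise, multiply each $w_s$ by $1+\mu C\pi_s/\tilde c_s$.
\end{enumerate}
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:main}]
Every returned set satisfies \eqref{eq:goal}. If $C^\star=0$, then \eqref{eq:viol} fails for the empty set and every $q$, so the empty set is returned. Assume now that $C^\star>0$.

In step (b) we have $\sum_sc_sx_s\le C$. By \eqref{eq:marg}, a draw has mean cost at most $15\kappa C/\eta$. By Markov's inequality it is accepted with probability at least $1/31$.

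Consider the first value $C\ge C^\star$, which satisfies $C\le1.01C^\star$. We show that the algorithm stops at this value if it has not stopped earlier. Let $\cT$ be optimal in \eqref{eq:problem}, so that $\sum_{s\in\cT}\tilde c_s\le1.01C$. Whenever step (d) is reached, \eqref{eq:sens} and \eqref{eq:pi} give
\[
\sum_sx_s\pi_s\le0.8\,\eta .
\]
On the other hand, $\varphi_q(\cT)\le\epsilon_q$, so \eqref{eq:sub}, \eqref{eq:viol}, and \eqref{eq:pi} give
\[
\sum_{s\in\cT}\pi_s\ge0.97\,\eta .
\]

An update multiplies $|\mathbf w|$ by $1+\mu\sum_sx_s\pi_s\le e^{0.8\mu\eta}$. Also $\mu C\pi_s/\tilde c_s\le0.1$, and $\ln(1+y)\ge0.95y$ on $[0,0.1]$. So an update increases $\sum_{s\in\cT}\tilde c_s\ln w_s$ by at least $0.92\mu C\eta$. Since $1\le w_s\le|\mathbf w|$, after $n$ updates we have
\[
0.92\,n\mu C\eta\le1.01\,C\,(\ln N+0.8\,n\mu\eta).
\]
Hence $n\le10\ln N/(\mu\eta)<10^4N^2/\eta$, and the loop returns a set before it is exhausted.

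A set returned at this or an earlier value of $C$ costs at most $15.5\cdot1.01\,\kappa C^\star/\eta\le16\kappa C^\star/\eta$. The number of values of $C$ is polynomial in the input length, and each update adds polynomially many bits to $\mathbf w$. The expected running time is therefore polynomial.
\end{proof}

\section{Case Study: Relay Limits in a Microgrid}

The secondary voltage loop of \cite{Manaffam} has the form \eqref{eq:model}, and the relay band quoted there is $-5\%$ to $+10\%$. Suppose that islanding causes a voltage sag of up to $20\%$, and that the relays act $0.3$ s after the loop starts. The requirement is then $t_{1/4}(\cP)\le0.3$.

Running the algorithm with tolerance $1/5$ and $\eta=1/20$ gives a design that meets this requirement without any violation. Its cost is within a constant factor of the cheapest design that reduces the sag to $4\%$ in the same time, if one exists. Two examples show why the eigenvalue cannot take the place of the specification.

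\subsection{Maximizing the Eigenvalue}

Consider 21 generators $z,v_1,\dots,v_{10},y_1,\dots,y_{10}$ with one-way links, gain $100$, and 11 pins. Each $y_j$ listens to $z$ with weight $10$. Each $v_j$ listens to $v_{j+1}$ with weight $20$, where $v_{11}=z$. The matrix $\bM$ is triangular after reordering, so its eigenvalues are its diagonal entries.

The unique set that maximizes the smallest eigenvalue is $\{z,y_1,\dots,y_{10}\}$, with value $20$. Under a uniform sag, the normalized error of $v_1$ at $t=0.3$ is then at least the probability that a Poisson variable of mean $6$ is at most $9$. This exceeds $0.9$, so the relay trips. The set $\{z,v_1,\dots,v_{10}\}$ has smallest eigenvalue only $10$, yet all its normalized errors at that time are at most $\frac{10}{9}e^{-3}<0.06$.

\subsection{Certifying by the Eigenvalue}

Consider an undirected star with $N\ge26$ nodes, edge weights $10$, and gain $g=100N$, and pin only the hub. The normalized error of the hub is at most $1/11+e^{-gt}$. Integrating the equation of a leaf bounds its error by $e^{-10t}+1/11+10/g$. Both are below $0.15$ at $t=0.3$, so one pin suffices.

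The standard spectral certificate $\sqrt N e^{-0.3\lambda_{\min}}\le1/4$ requires $\lambda_{\min}>10$. An unpinned leaf forces $\lambda_{\min}\le10$. This certificate therefore demands at least $N-1$ pins.

\section{Conclusions}

For linear time-invariant networks with nonnegative coupling, arbitrary node-wise deadlines can be met to within an additive slack $\eta$ at $O(1/\eta)$ times the optimal pinning cost, whatever the size of the network. Improving this order is NP-hard. For a fixed common tolerance that must be met exactly, doubling the deadline is the precise threshold for a constant cost factor, unless $\mathrm{NP}=\mathrm{ZPP}$. A fixed number of pin failures preserves size independence, whereas single-link failures in directed networks force a logarithm.

The constants are not optimized, and the logarithmic greedy bound is smaller for networks of moderate size. We have not shown that the linear dependence on $f$, the product of $\log r$ and $1/\eta$, or the factor $\ln(e/\epsilon_0)$ in Corollary \ref{cor:rel} is necessary.

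\end{document}
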